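# INTEGER LABELLING WITH FEW LABELS: THE TRADE-OFF BETWEEN THE NUMBER OF LABELS AND THE APPROXIMATION ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yamamoto's 2-ray method uses $n+1$ labels, and on a complete simplex it gives $\|x-f(x)\|_\infty\le\delta+\varepsilon$, where $\delta$ is the mesh size and $\varepsilon$ is the corresponding oscillation of $f$. We study how far this can be improved by rules which label $x$ according to $x-f(x)$ and recognize a complete simplex by its set of labels. Let $n\ge5$, and require a complete simplex in every sufficiently fine triangulation whenever the boundary degree is nonzero. Then five labels are necessary and sufficient, and with $m\ge5$ labels the best factor in front of $\delta+\varepsilon$ has order $\max\{1,n/m\}$. In the Euclidean norm the best factor is $\max\{1,n/m,\sqrt{n/\log m}\}$ up to a factor $O(\log^8n)$, and up to a factor depending only on $\theta$ if $m\ge n^\theta$ with $\theta>1/2$.

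**Key Words:** integer labelling, approximation accuracy, Whitehead product, concentration of measure

## 1. INTRODUCTION

A simplicial algorithm with integer labelling replaces the vector $x-f(x)\in R^n$ by one of finitely many labels and searches for a simplex with a prescribed combination of them. The familiar rules use $n+1$ or $2n$ labels (see Van der Laan and Talman [10]). Yamamoto [18] used $n+1$ labels for the 2-ray method. His Lemma 2.2 bounds the error on a complete simplex by $\delta+\varepsilon$ in the maximum norm, with no factor depending on $n$. He also refers to Kryński [9] on accuracy; we have not seen that report.

Fewer labels can still force a complete simplex. Musin [13] associated a homotopy class with a labelling and derived Sperner type lemmas from higher homotopy groups of spheres, and in [14] he counted the resulting simplices. These results do not estimate the approximation error. On the metric side, Vander Woude et al. [17] bounded the number of cells of a partition which meet a small ball. Approximation of the Euclidean ball by polytopes with $m\ge2n$ facets leads to the factor $\sqrt{n/\log(m/n)}$ (see Bárány and Füredi [1]), but it neither applies when $m\le n$ nor bounds general rules from below.

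Our purpose is to find the best accuracy for a given number $m$ of labels, in dimension $n\ge5$. We call a rule *oriented* if, like Yamamoto's, it detects every nonzero boundary degree. We obtain the following results.

* Among oriented rules with $m\ge5$ labels, the best error factor in the maximum norm has order $\max\{1,n/m\}$. Thus Yamamoto's dimension-free estimate needs a number of labels proportional to $n$. Five labels give the factor $O(n)$, and there is no oriented rule with four.
* In the Euclidean norm Yamamoto's factor has order $\sqrt n$. This is optimal when there are $n+1$ labels and a complete simplex must carry all of them.
* With another definition of completeness, $m\ge\max\{5,n^\theta\}$ labels give a Euclidean factor of order $\max\{1,\sqrt{n/\log m}\}$, for any fixed $\theta>1/2$. This is optimal even among rules required to detect only degree one. For large $n$ one can therefore reduce the number of labels and the error at the same time.

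These results concern the existence and accuracy of complete simplices. We do not give a pivoting scheme for the new rules, and our constants are large.

Section 2 defines labelling rules and their homotopy classes. Section 3 proves the lower bounds. Section 4 constructs long Whitehead products with small support, and Section 5 converts them into accurate rules. Section 6 compares some particular cases.

The following notation is used throughout, with $n\ge5$ and $p\in\{2,\infty\}$.

$I(k)=\{1,\dots,k\}$, $\quad C^n=[-1,1]^n$, $\quad t_+=\max\{t,0\}$, $\quad 1/\infty=0$,

$\|\cdot\|=\|\cdot\|_p$, the norm used for distances and diameters unless stated otherwise,

$\Sigma=\{z\in R^n:\|z\|=1\}$, $\quad \operatorname{supp}y=\{i:y_i\ne0\}$,

$|K|=\{y\ge0:\sum_i y_i=1,\ \operatorname{supp}y\in K\}$ for a simplicial complex $K$,

$\operatorname{bd}X$: the boundary of $X$.

Constants implied by $O$, $\Omega$ and $\Theta$ are absolute unless a subscript is shown.

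## 2. LABELLING RULES AND COMPLETE SIMPLICES

**Definition 2.1.** A *rule with $m$ labels* is a pair $(\ell,K)$, where $\ell$ maps $R^n$ onto a set of at most $m$ labels and $K$ is a simplicial complex with this vertex set. Given $f:C^n\to R^n$, the point $x$ receives the label $\ell(x-f(x))$. A simplex is *complete* if the set of labels of its vertices does not belong to $K$. The *accuracy constant* $c=c_p$ is the least $c\ge1$ such that
$$\max_{z\in S}\|z\|\le c\operatorname{diam}S\quad\text{for every finite }S\subset R^n\text{ with }\ell(S)\notin K.\tag{2.1}$$
We consider only rules for which $c$ is finite.

The restriction $c\ge1$ is automatic if some $S$ has $\ell(S)\notin K$, since a very distant point can be added to $S$.

For a triangulation of $C^n$, let $\delta$ be the largest diameter of its simplices, and put $\varepsilon=\max\{\|f(x)-f(y)\|:\|x-y\|\le\delta\}$. Call $K$ *saturated* if it contains every label set whose subsets of size at most $n+1$ all belong to $K$. Adding these sets to $K$ does not change the complete simplices. The next lemma therefore identifies $c$ with the factor that we wish to minimize.

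**Lemma 2.2.** Every point $x$ of a complete simplex satisfies
$$\|x-f(x)\|\le c(\delta+\varepsilon).\tag{2.2}$$
If $K$ is saturated and is not a full simplex, no smaller constant works for all triangulations and all continuous $f$, even if $f=0$ on $\operatorname{bd}C^n$.

*Proof.* For (2.2), apply (2.1) to the values of $u-f(u)$ at $x$ and at the vertices.

Conversely, suppose that (2.2) holds with $c'$. Let $\ell(S)\notin K$ and $w\in S$. Choose $z^0,\dots,z^n\in S$ whose set of labels is not in $K$. In a fine triangulation take an $n$-simplex $\sigma$ containing $0$. Let $g:C^n\to\operatorname{conv}S$ be continuous, with the values $z^i$ at the vertices of $\sigma$ and the value $w$ at its barycenter. Put
$$f(x)=\min\{1,2-2\|x\|_\infty\}\,(x-g(x)).$$
Then $\sigma$ is complete and $\varepsilon\le\operatorname{diam}S+o(1)$ as $\delta\to0$. Hence $\|w\|\le c'\operatorname{diam}S$. Q.E.D.

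**Definition 2.3.** A rule *detects* a continuous mapping $g_0:\operatorname{bd}C^n\to R^n\setminus\{0\}$ if there is $\delta_0>0$ with the following property: for every continuous $f$ with $x-f(x)=g_0(x)$ on $\operatorname{bd}C^n$, every triangulation of mesh size at most $\delta_0$ has a complete simplex. The rule is *valid* if it detects $g_0(x)=x$. It is *oriented* if it detects every $g_0$ of nonzero degree. Let $A_p(n,m)$ be the infimum of $c_p$ over the oriented rules with $m$ labels.

For $z\ne0$ put
$$\Lambda(z)=\{\ell(w):\|w-z\|<\|z\|/(2c)\}.$$
By (2.1), $\Lambda(z)\in K$. Let $d_i(z)$ be the distance from $z$ to $\ell^{-1}(i)$. For $0<\eta\le1/(2c)$, normalize the numbers $(\eta\|z\|-d_i(z))_+$ to have sum one. This defines a continuous mapping
$$\Phi_\eta:R^n\setminus\{0\}\to|K|,\qquad\operatorname{supp}\Phi_\eta(z)\subset\Lambda(z).$$

Two mappings into $|K|$ are linearly homotopic if at each point their supports lie in a common member of $K$. Hence the class $[\Phi]\in\pi_{n-1}(|K|)$ of $\Phi_\eta$ does not depend on $\eta$. We use only its order, which does not depend on base points. The following is a version of Musin's extension criterion [13].

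**Lemma 2.4.** The rule detects $g_0$ if and only if $(\deg g_0)[\Phi]\ne0$. Thus it is valid if and only if $[\Phi]\ne0$, and oriented if and only if $[\Phi]$ has infinite order.

*Proof.* Let the mesh size be small in terms of $g_0$ and $c$. The labels of a boundary simplex containing $x$ then lie in $\Lambda(g_0(x))$. So the boundary labels define a simplicial mapping $\varphi$ into $K$, homotopic to $\Phi_\eta\circ g_0$. If no simplex is complete, $\varphi$ extends over $C^n$, and $(\deg g_0)[\Phi]=0$.

Conversely, if $(\deg g_0)[\Phi]=0$, then $\varphi$ extends continuously over $C^n$. By the relative simplicial approximation theorem [19], it extends simplicially over a subdivision which leaves the boundary simplices undivided. Since $\ell$ is onto, $g_0$ has a continuous extension $g$ which gives the required labels to the finitely many interior vertices. For $f(x)=x-g(x)$ no simplex is complete. Q.E.D.

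Apart from a convention on the boundary, Yamamoto's rule is $\ell(z)=\min(\{j:z_j\ge0\}\cup\{n+1\})$, with $K$ the family of proper subsets of $I(n+1)$. A set carrying all labels has both a negative and a nonnegative value in each coordinate. Hence $c_\infty=1$ and $c_2\le\sqrt n$. The rule is valid by [18, Theorem 3.11], and it is oriented because $\pi_{n-1}(|K|)$ is infinite cyclic.

If $f$ satisfies his Condition 2.1 and has no fixed point on the boundary, the boundary mapping $x-f(x)$ is linearly homotopic to $x$ without zeros. Every valid rule therefore detects it.

**Corollary 2.5.** There is no oriented rule with four labels.

*Proof.* A complex with at most four vertices is a tetrahedron, is the boundary of a tetrahedron, or collapses to a graph. In each case $\pi_{n-1}$ is finite, because $\pi_j(S^2)$ is finite for $j\ge4$ (Serre [16]). Q.E.D.

## 3. LOWER BOUNDS FOR THE ACCURACY CONSTANT

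Our first bound adapts Gromov's observation [6] that short loops carry only low-dimensional homology.

**Theorem 3.1.** Every oriented rule with $m$ labels satisfies
$$c_p\ge\frac{n-2}{4(m-2)}.$$

*Proof.* The sphere $\Sigma$ is the suspension of an $(n-2)$-sphere $U$, with meridians $\gamma_u:[0,1]\to\Sigma$, $u\in U$, of speed at most 4. For $p=2$ these are semicircles. For $p=\infty$ take $U=\operatorname{bd}C^{n-1}$ and the polygons through $(0,-1)$, $(u,-1)$, $(u,1)$, $(0,1)$.

Let $N=\lfloor4c\rfloor+1$ and choose $\eta>0$ with $4/N+2\eta<1/c$. By (2.1), the labels occurring within distance $\eta$ of an arc $\gamma_u([(j-1)/N,j/N])$ form a member of $K$. Hence $\Phi_\eta\circ\gamma_u$ is linearly homotopic to the polygonal path with vertices
$$y^j=\Phi_\eta(\gamma_u(j/N)),\qquad j=0,\dots,N.$$
The homotopy is continuous in $u$ and fixes $y^0$ and $y^N$, which do not depend on $u$. With these two points fixed, let
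$$P=\{(y^1,\dots,y^{N-1})\in|K|^{N-1}:\operatorname{supp}y^{j-1}\cup\operatorname{supp}y^j\in K\text{ for }j\in I(N)\}.$$
This is a finite union of products of closed simplices. Since $K$ is not a full simplex,
$$\dim P\le(N-1)\dim K\le4c(m-2).$$

Let $\mathcal L$ be the space of paths in $|K|$ from $y^0$ to $y^N$. It is homotopy equivalent to a loop space. The mapping $u\mapsto\Phi_\eta\circ\gamma_u$ from $U$ to $\mathcal L$ is adjoint to $[\Phi]$, so its class in $\pi_{n-2}(\mathcal L)$ has infinite order. On each component of a loop space the rational Hurewicz homomorphism is injective [12, Appendix]. The mapping is therefore nonzero on rational homology in dimension $n-2$. Up to homotopy it factors through $P$, so $n-2\le\dim P$. Q.E.D.

The next bound does not need orientation. We contract $\Phi_\eta$ by averaging the functions $d_i$. Averaging mappings of small oscillation is a device of Brezis and Nirenberg [4]. Cheng, Cheng and Wang [5] used averages over the product Laplace distribution to obtain a logarithmic Lipschitz bound for mappings of nonzero degree from the boundary of a cube to a sphere. Here the complex and the homotopy class are arbitrary.

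**Lemma 3.2.** Let $Z$ be a symmetric random vector in $R^n$ with $0<r=E\|Z\|<\infty$. Suppose that $\tau>0$ satisfies
$$\Pr\{|u(Z)-Eu(Z)|>\tau\}<1/(m+1)$$
for every 1-Lipschitz function $u$. Then every valid rule with $m$ labels has $c\ge r/(7\tau)$.

*Proof.* Suppose that $r>7c\tau$. Let $\|x\|=r$, and let $s,t\in[0,1]$ with $\max\{s,t\}=1$. Put
$$X=sx+tZ,\qquad D_i=E\,d_i(X).$$
Symmetry and the triangle inequality give $E\|X\|\ge\max\{sr,tr\}=r$. Apply the hypothesis to $\|X\|$ and to the $d_i(X)$, which are 1-Lipschitz functions of $Z$. We obtain a point $z$ with
$$\|z\|\ge r-\tau>6c\tau,\qquad|d_i(z)-D_i|\le\tau\quad\text{for all }i.$$
In particular $D_{\ell(z)}\le\tau$. Moreover $D_i<2\tau$ implies $d_i(z)<3\tau<\|z\|/(2c)$, and hence $i\in\Lambda(z)$.

Thus the normalized numbers $(2\tau-D_i)_+$ define a point of $|K|$, which depends continuously on $(x,s,t)$. For $(s,t)=(1,0)$ this point is $\Phi_{2\tau/r}(x)$. For $(s,t)=(0,1)$ it does not depend on $x$. So $[\Phi]=0$, contrary to Lemma 2.4. Q.E.D.

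**Theorem 3.3.** Every valid rule with $m$ labels satisfies
$$c_2\ge\frac1{13}\sqrt{\frac n{\log(4m)}},\qquad c_\infty\ge\frac{\log n}{14\log(12m)}.$$

*Proof.* Validity implies $m\ge2$. For $p=2$ let $Z$ be standard Gaussian. The probability in Lemma 3.2 is at most $2e^{-\tau^2/2}$ (see [11]), and $r\ge E\|Z\|_1/\sqrt n=\sqrt{2n/\pi}$. Take $\tau=\sqrt{2\log(4m)}$.

For $p=\infty$ let the coordinates of $Z$ be independent with density $e^{-|t|}/2$. Then $r=1+1/2+\dots+1/n\ge\log n$. This distribution has Poincaré constant 4. Consequently the probability in Lemma 3.2 is at most $6e^{-\tau/2}$, even for functions which are 1-Lipschitz only in the Euclidean norm [2]. Take $\tau=2\log(12m)$. Q.E.D.

For the classical notion of a complete simplex, a volume argument of Besicovitch type removes the logarithm.

**Theorem 3.4.** If a rule is valid and $K$ is the family of proper subsets of $I(n+1)$, then $c_2\ge\sqrt n/17$.

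*Proof.* Let $Dy=(y_i-y_{n+1})_{i\in I(n)}$, $d(z)=(d_i(z))_{i\in I(n+1)}$ and $G(z)=Dd(z)$. For $z\in\Sigma$ some label $j$ is missing from $\Lambda(z)$. Since $d_j(z)\ge1/(2c)$ and $d_{\ell(z)}(z)=0$, we have $\|G(z)\|_\infty\ge1/(4c)$.

Both $\Phi_\eta(z)$ and $-d(z)$ are strictly larger in coordinate $\ell(z)$ than in coordinate $j$. So the linear homotopy between $D\Phi_\eta$ and $-G$ has no zero on $\Sigma$. Since $D$ maps $|K|$ homeomorphically onto the boundary of a simplex surrounding $0$, the mapping $G$ has nonzero degree on $\Sigma$.

The image of the unit ball under $G$ therefore contains an open cube of side $1/(2c)$. Each component of $G$ is 2-Lipschitz, so $|\det G'|\le2^n$ almost everywhere. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence $(2c)^{-n}\le2^n(2\pi e/n)^{n/2}$, and it remains to note that $4\sqrt{2\pi e}<17$. Q.E.D.

## 4. WHITEHEAD PRODUCTS WITH SMALL SUPPORT

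Let $K$ be a finite complex with a distinguished vertex $0$. Put
$$Y=\{y\ge0:\max_i y_i=1,\ \operatorname{supp}y\in K\},$$
with distances measured in the maximum norm. This is a compact polyhedron, and normalization identifies it with $|K|$. Its base point $*$ is the unit vector of the vertex $0$. A continuous mapping $F:R^a\to Y$ which equals $*$ outside a bounded set defines a class $[F]\in\pi_a(Y)$.

**Definition 4.1.** Let $\lambda,\rho\ge1$. The mapping $F$ has *type* $(\lambda,\rho)$ if it is $\lambda$-Lipschitz and $F(x)\ne*$ implies $\|x\|_\infty<1$ and $\|x\|<\rho$.

**Lemma 4.2.** Suppose that $F:R^{n-1}\to Y$ has type $(\lambda,\rho)$ and that $[F]$ has infinite order. Then there is an oriented rule with $c_p\le4\lambda\rho$ whose complex is $K$, restricted to the labels used.

*Proof.* For $z=(z',z_n)\in\Sigma$, let $\tilde F(z)=F(2\rho z')$ if $z_n>0$, and $\tilde F(z)=*$ otherwise. This mapping represents $\pm[F]$. It is $2\lambda\rho$-Lipschitz, because $\tilde F(z)\ne*$ implies $z_n>1/2$ and $Y$ has diameter at most one.

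Let $\ell(0)=0$. For $z\ne0$ let $\ell(z)$ be the first $i$, in a fixed order, with $\tilde F_i(z/\|z\|)=1$. If $\|w-z\|<\|z\|/(4\lambda\rho)$, then
$$\left\|\frac w{\|w\|}-\frac z{\|z\|}\right\|\le\frac{2\|w-z\|}{\|z\|}<\frac1{2\lambda\rho},$$
so $\ell(w)\in\operatorname{supp}\tilde F(z/\|z\|)$. This support belongs to $K$, which proves $c_p\le4\lambda\rho$.

The same observation gives $\operatorname{supp}\Phi_\eta(z)\subset\operatorname{supp}\tilde F(z)$ for $z\in\Sigma$ and small $\eta$. Hence $\Phi_\eta$ is homotopic in $|K|$ to the normalization of $\tilde F$, and Lemma 2.4 applies. Q.E.D.

Recall that the Whitehead product of classes represented by $F$ on a disc $A$ and by $H$ on a disc $B$ is defined on $\operatorname{bd}(A\times B)$. It equals $F$ on $A\times\operatorname{bd}B$ and $H$ on $\operatorname{bd}A\times B$.

We realize it by two linked tubes. Guth [8] used such tubes for Lipschitz estimates with constants depending on the dimension, and Gromov [7] used iterated tubes to embed thick tori. In the version below the Lipschitz constant does not increase at all, and the bounds on the surviving coordinates grow only additively.

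**Lemma 4.3.** Let $N,d\ge2$. Let $H:R^d\to Y$ have type $(\lambda,\rho)$. Let $F:R^N\to Y$ be $\lambda$-Lipschitz, and suppose that $F(x)\ne*$ implies $\|x\|<L$ and $|x_i|<w_i$ for $i\in I(N)$, where $L$ and the $w_i$ are positive. Write $x'=(x_2,\dots,x_N)$.

Then the Whitehead product of $[F]$ and $[H]$ is represented, up to sign, by a $\lambda$-Lipschitz mapping $F':R^d\times R^{N-1}\to Y$ such that $F'(y,x')\ne*$ implies
$$\|y\|_\infty<2w_1+\rho+3,\qquad|x_i|<w_i+2\quad(i\ge2),$$
$$\|(y,x')\|<\|(2w_1+2\rho+1,\,L)\|+2.$$

*Proof.* Put $w=w_1$ and $r=w+\rho+1$, and write $y=(y_1,y')$. Define
$$Q=\{x':\|x'\|<L,\ |x_i|<w_i\text{ for }i\ge2\},\qquad Z=[1,r+w]\times\bar Q,$$
$$A=(-w,w)\times Q,\qquad B=(-1,1)\times\{y':\|y'\|<\rho\}.$$
Thus $F=*$ outside $A$ and $H=*$ outside $B$. Consider the 1-Lipschitz mappings
$$\psi_1(y,x')=(\|y\|-r,\ x'),\qquad\psi_2(y,x')=(\operatorname{dist}((y_1,x'),Z)-1,\ y').$$

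(i) The mapping $\psi=(\psi_1,\psi_2)$ avoids $A\times B$. Indeed, $\psi(y,x')\in A\times B$ would give $x'\in Q$ and $1=r-w-\rho<|y_1|<r+w$. If $y_1>1$, the distance in $\psi_2$ is zero. If $y_1<-1$, it exceeds 2. In both cases $\psi_2(y,x')\notin B$.

(ii) On $X=(R^N\times R^d)\setminus(A\times B)$ put $W(u,v)=F(u)+H(v)-*$. At least one of $F(u)$ and $H(v)$ is $*$, so $W$ takes values in $Y$. Define $F'=W\circ\psi$. Coordinate $0$ of $F'$ is the minimum of the corresponding coordinates of $F\circ\psi_1$ and $H\circ\psi_2$, and every other coordinate is their maximum. Hence $F'$ is $\lambda$-Lipschitz.

(iii) Suppose that $F'(y,x')\ne*$. If $\psi_1(y,x')\in A$, then $\|y\|<2w+\rho+1$ and $x'\in Q$. Otherwise $\psi_2(y,x')\in B$. Then $\|y'\|<\rho$, and $(y,x')$ is at distance less than 2 from a point $(t,y',q)$ with $1\le t\le2w+\rho+1$ and $q\in\bar Q$. The stated bounds follow in both cases.

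(iv) It remains to identify the class. The space $X$ deformation retracts onto the sphere $\operatorname{bd}(A\times B)$, where $W$ is the Whitehead product. Let
$$X_0=\{(s,x'):s\ge w\text{ or }x'\notin Q\}\times\{(t,y'):t\ge1\text{ or }\|y'\|\ge\rho\}\subset X.$$
Increasing $s$ and $t$ deforms $X_0$ onto a product of half-spaces, so $X_0$ is contractible. We have $W=*$ on $X_0$, and $\psi$ takes values in $X_0$ outside a bounded set. Thus $\psi$ defines an element of the infinite cyclic group $\pi_{N+d-1}(X,X_0)\cong\pi_{N+d-1}(X)$, whose image under $W$ is $[F']$. We must show that this element is a generator.

Project $X$ radially onto a sphere, and count the preimages of the ray $\{(s,0,0,0):s<0\}$, which misses $X_0$. A preimage satisfies $x'=0$, $y'=0$, $|y_1|<r$ and $\operatorname{dist}(y_1,[1,r+w])=1$. The only solution is the origin. Near it,
$$\psi(y,x')=(\|y\|-r,\ x',\ -y_1,\ y').$$
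In a chart of the sphere this becomes $(x',-y_1,y')/(r-\|y\|)$, which is a positive multiple of a signed permutation of the variables. Its local degree is $\pm1$, as required. Q.E.D.

For $\alpha\in\pi_a(Y)$ and $\beta\in\pi_d(Y)$ define $[\alpha,\beta]_0=\alpha$ and $[\alpha,\beta]_k=[[\alpha,\beta]_{k-1},\beta]$. This class has dimension $a+k(d-1)$.

Each use of Lemma 4.3 replaces one coordinate by $d$ coordinates which are about twice as wide. We prevent exponential growth by always replacing the oldest coordinate.

**Lemma 4.4.** Let $F:R^a\to Y$ and $H:R^d\to Y$ have type $(\lambda,\rho)$, where $a\ge2$ and $d\ge3$. For each $k\ge0$, the class $[[F],[H]]_k$ is represented, up to sign, by a mapping of type
$$\bigl(26(k+\rho)\lambda,\ (k+1)^{1/p}\bigr).$$

*Proof.* The mapping $H$ also has type $(\lambda,\rho')$ with $\rho'=\min\{\rho,d\}$. Apply Lemma 4.3 $k$ times with this $H$ and $\rho'$, starting from $F$ with all widths $w_i$ equal to 1. Keep the coordinates in a queue. At each step the first coordinate plays the role of $x_1$ and is removed, and the $d$ new coordinates are placed at the end.

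Let $\omega_j$ be the width of the coordinate removed at step $j$. We claim that
$$\omega_j\le12j+\rho'.\tag{4.1}$$
For an original coordinate, $\omega_j=2j-1$. For a coordinate created at step $i$,
$$\omega_j=2\omega_i+\rho'+3+2(j-1-i)\le2\omega_i+\rho'+2j.$$
If $i=1$, then $\omega_i=1$ and (4.1) follows. If $i\ge2$, the order of the queue gives $j\ge a+(i-1)d+1$. Hence $j\ge3i$ and $j>\rho'$, and by induction
$$\omega_j\le24i+3\rho'+2j\le12j+\rho'.$$

After step $k$ an original coordinate has width $1+2k$, and a coordinate created at step $i$ has width $2\omega_i+\rho'+3+2(k-i)$. By (4.1) both are at most $24k+6\rho$.

Let $L_j$ be the bound on the norm after step $j$, and put $M=24k+5\rho$. Then $L_0\le M$ and $L_j\le\|(M,L_{j-1})\|+2$. Induction and the triangle inequality give $L_j\le M(j+1)^{1/p}+2j$. Thus $L_k\le26(k+\rho)(k+1)^{1/p}$. Composing with $x\mapsto26(k+\rho)x$ gives the required type. Q.E.D.

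We next show how to keep the products of infinite order. Fix a based mapping from $Y$ to a wedge of three spheres of dimension at least 2. The rational homology of the loop space of this wedge is the free associative algebra on three letters, one for each sphere [3]. The Hurewicz homomorphism of the loop space sends each class of $\pi_j(Y)$, $j\ge2$, to this algebra. It sends Whitehead products to graded commutators, up to sign [15].

We say that a class has *weight* $v=(v_1,v_2,v_3)$ if its image is a nonzero linear combination of words in which the $i$-th letter occurs $v_i$ times. Such a class has infinite order.

**Lemma 4.5.** If $\alpha$ and $\beta$ have linearly independent weights $v$ and $v'$, then $[\alpha,\beta]_k$ has weight $v+kv'$.

*Proof.* It suffices to treat $k=1$. Let $P$ and $Q$ be the images of $\alpha$ and $\beta$, with lexicographically first words $u$ and $u'$. The first words of $PQ$ and $QP$ are $uu'$ and $u'u$. So $PQ\pm QP=0$ would imply $uu'=u'u$. Commuting words are powers of a common word, which would make $v$ and $v'$ dependent. Q.E.D.

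For $2\le a\le d$ and $d\ge3$, a *starting triple* consists of mappings $F_1,F_2,F_3$ into $Y$, defined on $R^2,R^d,R^a$ respectively, such that the weight of $[F_i]$ is a positive multiple of the $i$-th unit vector.

**Lemma 4.6.** There is an absolute constant $\lambda_0\ge8$ for which the following statements hold.

(a) For each $a,d$ as above and each integer $b\ge1$, some complex with at most $4d\cdot5^b$ vertices has a starting triple of type $(\lambda_0,\lceil d/b\rceil^{1/p})$.

(b) For $d=3$ and $a\in\{2,3\}$, the complex of all sets of at most three out of five labels has a starting triple of type $(\lambda_0,3^{1/p})$.

*Proof.* (a) Let $s$ be one of $2,d,a$. Divide the coordinates of $R^s$ into at most $\lceil d/b\rceil$ blocks of size at most $b$. In each block choose a $1/2$-net, with at most $5^b$ points, of the unit sphere of the dual norm. Let $V\subset R^s$ be the union of the nets, and put $\nu(z)=\max_{v\in V}v^tz$. The function $\nu$ is 1-Lipschitz, and $\nu(z)$ is at least half the norm of each block of $z$.

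Use the labels $0$, $o$ and $v\in V$. With $\chi(t)=\min\{1,t_+\}$, define
$$G_0(z)=\chi(\nu(z)-2),\qquad G_o(z)=\chi(2-\nu(z)),$$
$$G_v(z)=\min\{\chi(v^tz),\ \chi(4-\nu(z))\}.$$
These functions are 1-Lipschitz. Considering the ranges $\nu\le1$, $1\le\nu\le3$ and $\nu\ge3$ shows that their maximum is always 1. Also $G=*$ where $\nu\ge4$. Let $K_s$ consist of all subsets of the sets $\operatorname{supp}G(z)$. Then $z\mapsto G(8z)$ has type $(8,\lceil d/b\rceil^{1/p})$.

Put
$$h(y)=\Bigl(\sum_{v\in V}y_vv,\ y_o-y_0\Bigr)\in R^{s+1}.$$
In a member of $K_s$ the labels $v$ lie in an open half-space bounded by a hyperplane through the origin, and $0$ and $o$ do not both occur. Hence $h$ does not vanish on $|K_s|$, and it defines a mapping to $S^s$.

The vector $h(G(z))$ has positive inner product with
$$\Gamma(z)=\bigl((4-\nu(z))_+z,\ 2-\nu(z)\bigr).$$
Indeed, both components contribute nonnegatively. The second contribution is positive unless $\nu(z)=2$, and then the first is positive. So the normalizations of $h\circ G$ and $\Gamma$ are homotopic, by a homotopy which is constant where $\nu\ge4$. Under the normalization of $\Gamma$, the north pole has the single preimage $z=0$, of local degree $\pm1$. Thus $h\circ G$ has degree $\pm1$.

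Finally take disjoint copies of the three complexes and identify their vertices $0$. The mappings $h$ give the required mapping to a wedge. The number of vertices is at most $3\lceil d/b\rceil5^b+4\le4d\cdot5^b$.

(b) This complex is the 2-skeleton of a 4-simplex, and it is homotopy equivalent to a wedge of four 2-spheres. Collapse one sphere, and let $\iota_1,\iota_2,\iota_3$ be the classes of the others. Each letter has degree one, so the image of $[\iota_i,\iota_i]$ is $\pm2$ times the square of the $i$-th letter. Take the classes $\iota_1$, $[\iota_2,\iota_2]$, and either $\iota_3$ or $[\iota_3,\iota_3]$. These four fixed classes have piecewise linear representatives equal to $*$ outside the open unit cube. Choose $\lambda_0\ge8$ to bound their Lipschitz constants in both norms. Q.E.D.

Taking $b=1$ in (a), or using (b), we obtain the following consequence. For any real $\mu$ with $0<\mu\le m$, where $m\ge5$, put
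$$d=\max\{3,\lfloor\mu/20\rfloor\}.\tag{4.2}$$
Then $d-1\ge\mu/40$, and for each $a$ with $2\le a\le d$ there is a starting triple of type $(\lambda_0,d^{1/p})$ using at most $m$ labels.

## 5. THE BEST ACCURACY WITH m LABELS

**Theorem 5.1.** For all $n\ge5$ and $m\ge5$,
$$A_\infty(n,m)=\Theta(\max\{1,n/m\}).$$

*Proof.* The lower bound follows from Theorem 3.1 and $c\ge1$. For the upper bound take $d$ from (4.2) with $\mu=m$, and write
$$n-1=a+k(d-1),\qquad2\le a\le d,\quad k\ge0.$$
Then $k\le40n/m$. For a starting triple of type $(\lambda_0,1)$, the class $[[F_3],[F_2]]_k$ has infinite order by Lemma 4.5. Lemmas 4.4 and 4.2 give an oriented rule with $c_\infty\le104(k+1)\lambda_0$. Q.E.D.

In the Euclidean norm a single use of Lemma 4.4 costs a factor of order at least $k^{3/2}$. We reduce this cost by using the lemma repeatedly with $k$ comparable to $\rho$. Each round then replaces $\rho$ by about $\sqrt\rho$.

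**Lemma 5.2.** Let $p=2$, $d\ge3$ and $\rho\ge1$. Let $J\ge1$ be an integer and put $\zeta=2^{-J}$. Suppose that for each $a$ with $2\le a\le d$ there is a starting triple of type $(\lambda_0,2\rho)$ using at most $m$ labels. If $n\le(d-1)\rho^{2-2\zeta}$, then
$$A_2(n,m)\le8\lambda_0\,104^J\rho^{2-\zeta}.$$

*Proof.* Put
$$\rho_i=\rho^{2^{-i}},\qquad k_i=\lceil\rho_i\rceil,\qquad q_0=d-1,\qquad q_{i+1}=1+k_iq_i.$$
Since $\rho_0\cdots\rho_{J-1}=\rho^{2-2\zeta}$, we have $q_J\ge n$. Every integer in $[1,q_{i+1}]$ has the form $q+kq_i$ with $1\le q\le q_i$ and $0\le k\le k_i$. Repeating this division gives
$$n-1=a+\sum_{i=0}^{J-1}k_i'q_i,\qquad2\le a\le d,\quad0\le k_i'\le k_i.$$

Take a starting triple for this $a$. Let $\alpha=[F_1]$, $\beta_0=[F_2]$ and $\gamma_0=[F_3]$, and define
$$\beta_{i+1}=[\alpha,\beta_i]_{k_i},\qquad\gamma_{i+1}=[\gamma_i,\beta_i]_{k_i'}.$$
Then $\beta_i$ has dimension $q_i+1\ge3$, and $\gamma_J$ has dimension $n-1$.

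By induction and Lemma 4.5, the weight of $\beta_i$ has positive second component and zero third component, while the weight of $\gamma_i$ has positive third component. These properties also give the linear independence needed at the next step. In particular $\gamma_J$ has infinite order.

Let $\lambda_{i+1}=104\rho_i\lambda_i$. We claim that $\alpha,\beta_i,\gamma_i$ have representatives of type $(\lambda_i,2\rho_i)$, up to sign. This holds for $i=0$. For $0\le k\le k_i$ we have
$$26(k+2\rho_i)\le104\rho_i,\qquad\sqrt{k+1}\le\sqrt{3\rho_i}\le2\rho_{i+1}.$$
So Lemma 4.4 gives the inductive step, with $k=0$ in the case of $\alpha$. Lemma 4.2, applied to $\gamma_J$, yields
$$A_2(n,m)\le8\lambda_J\rho_J=8\lambda_0\,104^J\rho^{2-\zeta}.$$
Q.E.D.

**Theorem 5.3.** Let $n\ge5$ and $m\ge5$.

(a) $A_2(n,m)=\Omega\bigl(\max\{1,\ n/m,\ \sqrt{n/\log m}\}\bigr)$.

(b) $A_2(n,m)=O\bigl(\max\{n/m,\sqrt n\}\log^7n\bigr)$.

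(c) If $\theta>1/2$ and $m\ge n^\theta$, then $A_2(n,m)=\Theta_\theta\bigl(\max\{1,\sqrt{n/\log m}\}\bigr)$.

In particular, the bound (a) is always attained within a factor $O(\log^8n)$.

*Proof.* Part (a) follows from Theorems 3.1 and 3.3 and $c\ge1$.

(b) Take $d$ from (4.2) with $\mu=\min\{m,\sqrt n\}$, and put
$$\rho=2\sqrt{n/(d-1)},\qquad J=\lceil\log_2\log_2n\rceil.$$
Then $1\le\rho\le n$ and $\sqrt d\le2\rho$. Also $\rho^\zeta\le2$, so $(d-1)\rho^{2-2\zeta}\ge n$, and Lemma 5.2 applies. The result follows from $104^J\le104(\log_2n)^7$ and $\rho^2\le160n/\mu$.

(c) Only the upper bound remains. First suppose that $m\ge n^3$. Take $d=n-1$ and $b=\lfloor\log_5(m/(4n))\rfloor$ in Lemma 4.6(a). Since $m/(4n)\ge m^{1/3}\ge5$, we have $b\ge1$ and $b=\Omega(\log m)$. Lemma 4.2, applied directly to $F_2$, gives $A_2(n,m)\le4\lambda_0\sqrt{\lceil n/b\rceil}$.

Now let $n^\theta\le m<n^3$. By (b) we may assume that $n$ is large in terms of $\theta$. Fix $J$, depending only on $\theta$, such that $\xi=1/(2-\zeta)<\theta$. Put
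$$b=\Bigl\lfloor\frac{\theta-\xi}2\log_5n\Bigr\rfloor,\qquad\rho=(n/b)^{\xi/2},\qquad d=\lceil b\rho^2\rceil+1.$$
For large $n$ we have $b\ge1$, $\rho\ge1$, $d\ge3$ and
$$4d\cdot5^b\le12b\,n^{(\theta+\xi)/2}\le m.$$
Moreover $\lceil d/b\rceil\le\rho^2+3\le4\rho^2$ and $(d-1)\rho^{2-2\zeta}\ge b\rho^{4-2\zeta}=n$. Lemmas 4.6(a) and 5.2 therefore give
$$A_2(n,m)\le8\lambda_0\,104^J\sqrt{n/b}=O_\theta\bigl(\sqrt{n/\log m}\bigr).$$

The last assertion follows from (b) when $m\le n$, and from (c) with $\theta=1$ otherwise. Q.E.D.

## 6. EXAMPLES

The table shows the factor in (2.2) for large $n$. In the last three rows, the two norms may require different rules.

| Rule | Labels | Maximum norm | Euclidean norm |
|---|---|---|---|
| Yamamoto's rule | $n+1$ | $1$ | $\Theta(\sqrt n)$ |
| Best oriented rule | $n+1$ | $1$ | $\Theta(\sqrt{n/\log n})$ |
| Best oriented rule | $\lceil n^{3/4}\rceil$ | $\Theta(n^{1/4})$ | $\Theta(\sqrt{n/\log n})$ |
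| Best oriented rule | $5$ | $\Theta(n)$ | $\Omega(n)$ and $O(n\log^7n)$ |

For the rules constructed in the last row, a simplex is complete exactly when it carries at least four different labels, whatever the dimension.

The exponent $1/2$ in Theorem 5.3(c) cannot be lowered. By Theorem 3.1, an oriented rule needs $\Omega(\sqrt n)$ labels even to match the Euclidean accuracy of Yamamoto's rule.

Two gaps remain. In the Euclidean norm, outside the range of Theorem 5.3(c), we have determined $A_2(n,m)$ only up to logarithmic factors. In the maximum norm, for rules which are valid but not oriented, our lower bound is only of order $\log n/\log m$. Such rules need $n^{\Omega(1)}$ labels to have an accuracy constant bounded by a fixed number, but we do not know whether they need $\Omega(n)$.
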